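\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\EE{\mathbb E}
\newcommand\bK{\mathbf K}
\newcommand\bA{\mathbf A}
\newcommand\bW{\mathbf W}
\newcommand\sC{\mathcal C}
\newcommand\sF{\mathcal F}
\newcommand\sG{\mathcal G}
\newcommand\sS{\mathcal S}
\newcommand\si{\sigma}
\newcommand\ep{\epsilon}
\newcommand\sgn{\operatorname{sgn}}

\title[Community Detection with Unknown Noise Intensities]{Exact Recovery in the $k$-Community Gaussian Mixture Model with Unknown Noise Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
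We study community detection on graphs and hypergraphs in which every entry of the observation has a Gaussian perturbation of its own intensity, and the estimator is not told the intensities. With known intensities, recovery of a vertex is governed by the sum of the Fisher informations of its noise densities. We show that, when single entries are weak, one can attain the Fisher information of the sum of these densities without knowing any of them. This is optimal once the intensities at the least informed vertices are resampled. We also find the exact worst-case cost. Suppose that a fraction $p$ of the hyperedges at each vertex is reliable, and that $p_0\to0$ is the threshold for exact recovery with known intensities. Then the threshold with unknown intensities is $(16\pi/27)^{1/4}p_0^{3/4}$. On graphs our estimators run in polynomial time.
\end{abstract}
\maketitle

\section{Introduction}

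The interactions from which communities are inferred are seldom measured equally well. Some are recorded accurately and others are almost pure noise. A statistician who knows which are which will weight them accordingly, but this information often does not come with the data.

Li \cite{Li} studied a Gaussian mixture model with $k$ communities in which each entry $e$ of the observation has its own noise intensity $\si_e$. Under the assumptions made there, the maximum likelihood estimator (MLE) has a threshold for exact recovery where the weighted squared cost of moving one vertex equals $8\log n$. This estimator gives the entry $e$ the weight $\si_e^{-2}$, so it needs as many known parameters as there are observations. In this paper we ask what becomes of the threshold when the intensities are unknown. They cannot be estimated one by one, since each is seen through a single sample.

We answer the question for graphs and uniform hypergraphs. Let $f_e$ be the density of the noise at $e$, and let $I$ denote Fisher information. The quantity governing the MLE at a vertex $v$ is $\sum_{e\ni v}\si_e^{-2}=\sum_{e\ni v}I(f_e)$. We show that it is replaced by $I(\sum_{e\ni v}f_e)$, with no loss in the constant. The two quantities can differ by a power of $n$, and the worst case can be computed exactly. If reliable hyperedges of known location must have density $p_0$ at each vertex, then reliable hyperedges of unknown location must have density
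\[
\left(\frac{16\pi}{27}\right)^{1/4}p_0^{3/4}.
\]
The constant does not depend on the number of communities, their proportions, the size of the hyperedges or their weights. The least favorable intensities hide the reliable entries in Laplace noise.

We now describe related work. Exact recovery under Gaussian noise of constant intensity was studied in \cite{KBG,CY}. Weighted block models with unknown weight densities were treated in \cite{XJL}. For low-rank matrices, the role of the Fisher information and of the score transformation appears in \cite{LKZ,PWBM}, and adaptation to the noise density in \cite{MRY}. In these papers the noise is identically distributed, at least within blocks, so its law can be learned from a large part of the matrix.

The closest results on unknown intensities concern the estimation of a common mean from $N$ Gaussian samples. If $m\geq N^{1/4}$ of them have variance at most one, the minimax error is $(N/m^4)^{1/6}$ up to logarithmic factors, by Liang and Yuan \cite{LY} and Compton and Valiant \cite{CV24}. Our exponent $3/4$ corresponds to this rate. Han, Shetty and Shkrob \cite{HSS} obtain adaptive estimators by regarding the samples as drawn from one scale mixture, a viewpoint we share; see also \cite{CV25,CS}. These papers determine rates, whereas a sharp threshold requires the exact constant in a large deviation exponent.

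Exact constants do appear in adaptive location estimation, from which we borrow the idea of learning a score on a small part of the sample \cite{St,GLP}. The finite-sample theorem of \cite{GLP} first smooths the noise at a radius of at least $N^{-1/13}$ times its standard deviation, which can erase the reliable entries considered here. Our main tool is a score estimate whose relative error is small uniformly over Gaussian scale mixtures, however widely the scales are spread. Minimizing Fisher information over a class of laws goes back to \cite{Hu}; see \cite{BC} for mixtures. Refining a rough labelling vertex by vertex is a standard scheme \cite{ABH,AS}.

The paper is arranged as follows. Section \ref{main} defines the model and states the results. Section \ref{score} studies scores of scale mixtures. Section \ref{up} proves the sufficient condition for exact recovery, and Section \ref{low} proves the converse. Sections \ref{hid} and \ref{gr} find the worst-case thresholds. Appendix \ref{app} contains a concentration lemma.

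\section{Backgrounds and Main Results}\label{main}

\subsection{Hypergraph model}

Fix integers $k,s\ge2$, a symmetric function $\phi:[k]^s\to\mathbb R$ and a probability vector $\nu$ on $[k]$ with positive entries. These are known and do not depend on $n$. The hyperedges are the $s$-element subsets of $[n]$. Let $E_v$ be the set of hyperedges containing $v$, and let $N=|E_v|=\binom{n-1}{s-1}$. For a community assignment mapping $z:[n]\to[k]$, put $(\bA_z)_e=\phi(z(e))$, where $z(e)$ lists the labels of the vertices of $e$.

The true labels $y(1),\dots,y(n)$ are independent with law $\nu$. We observe
\[
\bK_e=(\bA_y)_e+\si_e\bW_e,
\]
where the $\bW_e$ are i.i.d.\ standard Gaussian. The intensities $\Sigma=(\si_e)$ are positive numbers or, more generally, independent positive random variables. The families $y,\Sigma,\bW$ are independent. This is the hypergraph model of \cite{Li} with unordered hyperedges of one size and with random labels. The last choice ensures that $\Sigma$ itself says nothing about $y$.

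For $c\in[k]^{s-1}$ let $\nu_c=\prod_i\nu_{c_i}$, and define
\[
\kappa_{ab}=\sum_{c\in[k]^{s-1}}\nu_c\,(\phi(a,c)-\phi(b,c))^2,\qquad \kappa=\min_{a\ne b}\kappa_{ab}.
\]
We assume $\kappa>0$, since otherwise two communities are indistinguishable. Let $\sG$ be the group of permutations of $[k]$ preserving $\phi$, and let $\sC(y)=\{w\circ y:w\in\sG\}$. An estimator $\tilde y$ achieves exact recovery if $\Pr(\tilde y\in\sC(y))\to1$. Estimators may be randomized. We call an estimator \emph{blind} if it is given $\bK$ but not $\Sigma$.

\subsection{Unknown intensities}

Let $\gamma_\si$ be the density of $\mathcal N(0,\si^2)$, let $\gamma=\gamma_1$, and let $f_e=\EE\gamma_{\si_e}$ be the density of the noise at $e$. For a positive function $F$, of any total mass, let $I(F)=\int (F')^2/F$. Define
\[
F_v=\sum_{e\in E_v}f_e,\qquad J_v=I(F_v),\qquad L_v=\sum_{e\in E_v}\EE\si_e^{-2}.
\]
The Cauchy--Schwarz inequality, applied to $N=-\int xF_v'$ and pointwise to $F_v'$, gives
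\begin{equation}\label{cr}
\frac{N^2}{\sum_{e\in E_v}\EE\si_e^2}\le J_v\le L_v .
\end{equation}
In the notation of \cite{Li}, $\kappa_{ab}L_v$ is the mean of $L_\Phi(y^{(v)},y)$ when $v$ is moved from $a$ to $b$.

\begin{assumption}\label{win}
For a constant $M$ and every $e$, almost surely $Mn^{s-2}\le\si_e^2\le n^{s-1}/M$.
\end{assumption}

The upper bound plays the role of the global signal condition in \cite{Li}. The lower bound says that the hyperedges through a given pair of vertices carry little information. On graphs it only asks that the intensities exceed a constant. No structure is imposed on $\Sigma$ within this range.

\begin{theorem}\label{t1}
For every $\delta\in(0,1)$ there are a constant $M$ and a blind estimator $\tilde y$, depending only on $\phi,\nu,\delta$, such that under Assumption \ref{win}
\[
\Pr(\tilde y\notin\sC(y))\le o(1)+2(k+4)\sum_{v\in[n]}e^{-(1-\delta)\kappa J_v/8},
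\]
uniformly in $\Sigma$. When $s=2$, the estimator runs in polynomial time.
\end{theorem}

\begin{theorem}\label{t2}
For every $\delta\in(0,1)$ there is a constant $M$ with the following property. Suppose that Assumption \ref{win} holds, and that a set $H\subset[n]$ with $|H|=o(n)$ and densities $(g_v)_{v\in H}$ satisfy
\begin{enumerate}
\item $f_e=g_v$ whenever $e\cap H=\{v\}$;
\item $I(f_e)\le I(g_v)$ whenever $v\in e\cap H$;
\item $\sum_{v\in H}e^{-(1+\delta)\kappa NI(g_v)/8}\to\infty$.
\end{enumerate}
Then $\Pr(\tilde y\in\sC(y))\to0$ for every blind estimator, even one that knows all the $f_e$.
\end{theorem}

For one fixed $\Sigma$ there can be no converse in terms of $J_v$, because an estimator could have that $\Sigma$ built in. The converse holds as soon as the least informed vertices no longer know which of their hyperedges has which intensity.

\begin{corollary}\label{c1}
Let $\delta,M$ be as in Theorem \ref{t2}. Let $\Sigma$ be deterministic, satisfy Assumption \ref{win}, and have $\sum_{v}e^{-(1+\delta)\kappa J_v/8}\to\infty$. Then there is a set $H$ of $o(n)$ vertices such that every blind estimator succeeds with probability $o(1)$ after the following resampling. Independently for each $e$ meeting $H$, take $v\in e\cap H$ with the least $J_v$, and replace $\si_e$ by a uniform draw from the list $(\si_{e'})_{e'\in E_v}$.
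\end{corollary}

Theorem \ref{t1} is proved in Section \ref{up}. Theorem \ref{t2} and Corollary \ref{c1} are proved in Section \ref{low}.

\subsection{Hidden reliable hyperedges}

Let $\si_0$ and $B$ depend on $n$, with
\[
B^2/N\to0,\qquad B^2\log n/N\to\infty.
\]
Thus noise of constant intensity $B$ allows most labels to be found, but not all of them. Call $e$ \emph{reliable} if $\si_e\le\si_0$. Let $\sS(p)$ be the set of deterministic $\Sigma$ with $\max_e\si_e\le B$ for which every vertex lies in at least $pN$ reliable hyperedges. No lower bound on the intensities is imposed.

We say that $p^\circ$ is the \emph{threshold} for a class of estimators if, for each $\delta\in(0,1)$, the quantity
\[
\inf_{\Sigma\in\sS(p)}\Pr(\tilde y\in\sC(y))
\]
tends to $1$ for some estimator of the class when $p=(1+\delta)p^\circ$, and tends to $0$ for all of them when $p=(1-\delta)p^\circ$.

\begin{theorem}\label{t3}
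Assume that $\si_0^2/n^{s-2}\to\infty$ and
\begin{equation}\label{p0}
p_0:=\frac{8\si_0^2\log n}{\kappa N}\to0 .
\end{equation}
\begin{enumerate}
\item For estimators that are given $\Sigma$, the threshold is $p_0$.
\item For blind estimators, the threshold is $p_*=(16\pi/27)^{1/4}p_0^{3/4}$.
\end{enumerate}
The estimator in (2) does not use $p$, $\si_0$ or $B$, and it runs in polynomial time when $s=2$.
\end{theorem}

On graphs, Theorem \ref{t3} requires $\si_0\to\infty$. For constant $\si_0$ the same formula holds with a different $\kappa$.

\begin{theorem}\label{t4}
Let $s=2$ and let $\si_0$ be a constant. Put
\[
Q_{ab}=4\si_0^2\sum_{c\in[k]}\nu_c\Big(1-e^{-(\phi(a,c)-\phi(b,c))^2/(4\si_0^2)}\Big),\qquad
\bar\kappa=\min_{a\ne b}(\kappa_{ab}Q_{ab}^2)^{1/3}.
\]
Then the threshold for blind estimators is
\[
p_*=\left(\frac{16\pi}{27}\right)^{1/4}\left(\frac{8\si_0^2\log n}{\bar\kappa N}\right)^{3/4},
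\]
and it is attained in polynomial time.
\end{theorem}

Theorems \ref{t3} and \ref{t4} are proved in Sections \ref{hid} and \ref{gr}. An example is given at the end of Section \ref{gr}.

\section{Scores of Gaussian Scale Mixtures}\label{score}

In this section $C$ is an absolute constant. Let $\tau>0$, and let $\mu$ be a nonzero finite measure with compact support in $[\tau,\infty)$. Define the even functions
\[
F=\int\gamma_\si\,d\mu,\qquad U=\int\si^{-2}\gamma_\si\,d\mu,\qquad V_F(x)=\int\si^{-2}e^{2|x|/\si}\gamma_\si(x)\,d\mu,
\]
and let $\omega=U/F$ and $G=\omega^2F$. The score is $\psi_F(x)=-F'(x)/F(x)=x\omega(x)$. Writing $\|\psi\|^2=\int\psi^2F$, we have
\[
I:=I(F)=\|\psi_F\|^2=\int x^2G.
\]
Now $\omega(x)\le\tau^{-2}$ is the mean of $\si^{-2}$ under the probability measure $\gamma_\si(x)d\mu/F(x)$, and $\omega'(x)$ is $-x$ times its variance. Hence $\omega$, $F$, $U$ and $G$ are all nonincreasing in $|x|$. This monotonicity is why the estimates below do not depend on $\mu$.

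\begin{lemma}\label{mix}
Let $|t|\le\tau$ and $u(x)=F(x-t)/F(x)-1$. Then
\begin{enumerate}
\item $\int G\le CI/\tau^2$;
\item $\int x^4\omega G\le8I$;
\item $|F(x-t)-F(x)+tF'(x)|\le Ct^2V_F(x)$ and $\int V_F^2/F\le CI/\tau^2$;
\item $\int u^2F=(1+O(|t|/\tau))\,t^2I$ and $\int\min(u^2,|u|^3)F\le C|t|^3I/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $|x|\le2\tau$ we have $U(x)\ge e^{-2}U(0)$ and $F(x)\le F(0)$, so $G(x)\ge e^{-4}G(0)$. Hence $\int_0^\tau G\le e^4\int_\tau^{2\tau}G$. Also $\int_{|x|\ge\tau}G\le I/\tau^2$.

(2) For $x>0$,
\[
\frac{F(x/2)}{F(x)}=\exp\int_{x/2}^x\xi\omega(\xi)\,d\xi\ge e^{3x^2\omega(x)/8}\ge x^2\omega(x).
\]
Therefore $x^4\omega(x)G(x)\le x^2G(x/2)$, and the right side has integral $8I$.

(3) For $|h|\le1$ we have $|\gamma''(x+h)|\le Ce^{2|x|}\gamma(x)$. Taylor's formula and scaling give the first bound. Since $e^{4|x|}\gamma(x)\le C\gamma(x/2)$, Cauchy--Schwarz gives $V_F(x)^2\le CU(x)U(x/2)$. Thus $V_F(x)^2/F(x)\le C\omega(x)U(x/2)\le CG(x/2)$, and (1) applies.

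(4) By (3), $\|u-t\psi_F\|\le Ct^2\sqrt I/\tau$, which gives the first claim. By (2), $\int\psi_F^4F\le8I/\tau^2$, so $\int|\psi_F|^3F\le CI/\tau$. Finally, $\min(u^2,|u|^3)\le C|t\psi_F|^3+C(u-t\psi_F)^2$.
\end{proof}

We estimate the score from a histogram with geometric bins. Let $\eta\in(0,1)$ and
\[
\lambda=1+\eta,\qquad t_l=\eta\tau\lambda^l,\qquad D_l=\{x:t_l\le|x|<t_{l+1}\}\qquad(l\ge0).
\]
For a nonnegative sequence $X=(X_l)_{l\geq0}$ define
\begin{equation}\label{hist}
\psi_X(x)=\frac{2\sgn(x)}{\eta t_l}\left(1-\sqrt{\frac{X_{l+1}}{\lambda X_l}}\right)_+\qquad\text{for }x\in D_l .
\end{equation}
We set $\psi_X=0$ on $(-t_0,t_0)$ and on the bins with $X_l=0$. The function $\psi_X$ is odd, is bounded by $2/(\eta^2\tau)$, and does not change when $X$ is multiplied by a positive constant.

\begin{lemma}\label{hl}
Let $P_l=\int_{D_l}F$. Then
\begin{enumerate}
\item $\|\psi_P-\psi_F\|^2\le C\eta I$;
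\item $\|\psi_X-\psi_P\|^2\le C\eta^{-4}\tau^{-2}\sum_{l}\lambda^{-2l}(\sqrt{X_l}-\sqrt{P_l})^2$ for every $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $D_{l+1}=\lambda D_l$, the ratio $P_{l+1}/(\lambda P_l)$ is a weighted average of $F(\lambda x)/F(x)$ over $D_l$. By the mean value theorem it equals $e^{-h}$, where $h=\eta x_1x_2\omega(x_2)$ for some $x_1\in[t_l,t_{l+1}]$ and $x_2\in[t_l,t_{l+2}]$. Let $x\in[t_l,t_{l+1})$. Then
\[
\psi_P(x)=\frac{2(1-e^{-h/2})}{\eta t_l}\le\frac{h}{\eta t_l}\le\lambda^3x\,\omega(x/\lambda).
\]
Hence $\psi_P(x)^2F(x)\le\lambda^6x^2G(x/\lambda)$, and $\|\psi_P\|^2\le\lambda^9I$.

For a bound in the other direction put $\xi=\lambda^2x\ge t_{l+2}$. Then $h\ge h_0:=\eta\lambda^{-6}\xi^2\omega(\xi)$ and $\psi_F(x)F(x)=xU(x)\ge t_lU(\xi)$. Using $2(1-e^{-h_0/2})\ge h_0(1-h_0)$, we obtain
\[
\psi_P(x)\psi_F(x)F(x)\ge\lambda^{-6}\xi^2G(\xi)\big(1-\eta\xi^2\omega(\xi)\big).
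\]
Integrate over $|x|\ge t_0$ and apply Lemma \ref{mix}(1) and (2):
\[
\int\psi_P\psi_FF\ge\lambda^{-8}\Big(I-\lambda^4t_0^2\int G-8\eta I\Big)\ge(1-C\eta)I.
\]
Expanding $\|\psi_P-\psi_F\|^2$ proves (1).

(2) Let $b_l(X)\in[0,1]$ be the positive part in \eqref{hist}, taken to be $0$ if $X_l=0$. Let $\delta_l=|\sqrt{X_l}-\sqrt{P_l}|$. Since $\sqrt{X_l}\,b_l(X)=(\sqrt{X_l}-\sqrt{X_{l+1}/\lambda})_+$, we have
\[
\sqrt{P_l}\,|b_l(X)-b_l(P)|\le\delta_l+\big|\sqrt{X_l}\,b_l(X)-\sqrt{P_l}\,b_l(P)\big|\le2\delta_l+\delta_{l+1}.
\]
Square this, multiply by $4/(\eta t_l)^2$ and sum over $l$.
\end{proof}

\section{Community Detection on Hypergraphs with Unknown Intensities}\label{up}

In this section we construct the estimator of Theorem \ref{t1}. We choose a small $\ep>0$, then a large $M$ depending on $\ep$, and then let $n$ be large. From now on $C$ depends only on $k,s,\phi,\nu$, while $C_\ep$ may also depend on $\ep$. Put
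\[
r=n^{s-2},\qquad \tau^2=Mr,\qquad \eta=\ep^2.
\]
Any two vertices lie together in at most $r$ hyperedges.

Let $R$ contain each vertex independently with probability $\ep$. We label the vertices outside $R$ in four steps.
\begin{enumerate}
\item From the entries $\bK_e$ with $e\subset R$, compute $z_0:R\to[k]$ as in Lemma \ref{rough} below.
\item For $u\notin R$, let $z(u)$ be a label $a$ minimizing
\[
\sum_{e\in E_u:\ e\setminus u\subset R}\big(\bK_e-\phi(a,z_0(e\setminus u))\big)^2.
\]
\item For $v\notin R$, let $X_l$ be the number of $e\in E_v$ with $e\setminus v\subset R$ and $\bK_e\in D_l$. Let $\rho_v(x)=\int_0^x\psi_X$.
\item For $v\notin R$, let $E_v'=\{e\in E_v:e\cap R=\emptyset\}$, and let $y_R(v)$ be a label $a$ minimizing
\[
\sum_{e\in E_v'}\rho_v\big(\bK_e-\phi(a,z(e\setminus v))\big).
\]
\end{enumerate}
Thus each vertex learns its own loss function, which replaces the weighted squares of the MLE. Let $\sF$ be the $\sigma$-field generated by $R$, the labels on $R$ and the entries inside $R$.

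\begin{lemma}\label{rough}
Assume only the upper bound of Assumption \ref{win}. One can compute $z_0$, in polynomial time if $s=2$, so that the following holds. There are an $\sF$-measurable $w\in\sG$ and an event $\mathcal A\in\sF$ of probability $1-o(1)$ on which
\begin{enumerate}
\item the label frequencies of $y$ on $R$ are $\nu+o(1)$;
\item $z_0=w\circ y$ on all but $\ep|R|$ vertices of $R$;
\item $\Pr(z(u)\ne w(y(u))\mid\sF)\le\ep$ for every $u\notin R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=|R|$ and $B_1^2=n^{s-1}/M$. With probability $1-o(1)$, we have $m\ge\ep n/2$ and the frequencies on $R$ are within $n^{-1/3}$ of $\nu$. We restrict all arrays to $R$ and write $|\cdot|$ for their Euclidean norm. We first find $z_0$ such that, with probability $1-o(1)$,
\begin{equation}\label{ls}
|\bA_{z_0}-\bA_y|^2\le CB_1^2m .
\end{equation}
A given $z'$ satisfies $|\bK-\bA_{z'}|\le|\bK-\bA_y|$ with probability at most $\exp(-|\bA_{z'}-\bA_y|^2/8B_1^2)$. By a union bound over the $k^m$ mappings, unweighted least squares gives \eqref{ls}.

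For $s=2$ we proceed differently. Regard $\bA_{z'}$ as the matrix $(\phi(z'(u),z'(v)))_{u,v\in R}$, which has rank at most $k$. Let $\hat\bA$ be a best rank $k$ approximation of the matrix $\bK$ with zero diagonal. The standard norm bound for Gaussian matrices gives, with probability $1-o(1)$,
\[
|\hat\bA-\bA_y|^2\le8k\|\bK-\bA_y\|_{\mathrm{op}}^2\le CB_1^2m.
\]
Rows of $\bA_y$ from different communities have squared distance at least $\kappa m/2$. All but $CB_1^2$ rows of $\hat\bA$ have squared distance less than $\kappa m/32$ from the corresponding row of $\bA_y$. For each ordered choice of $k$ rows of $\hat\bA$, label every vertex by the index of the chosen row nearest to its own. For large $M$, one of these $m^k$ candidates agrees with $y$ outside $CB_1^2$ vertices. The candidate $z_0$ minimizing $|\hat\bA-\bA_{z_0}|$ therefore satisfies \eqref{ls}.

Let $t(a,c)$ be the fraction of $u\in R$ with $z_0(u)=a$ and $y(u)=c$. By \eqref{ls},
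\[
\sum_{a,c\in[k]^s}(\phi(a)-\phi(c))^2\prod_{i=1}^st(a_i,c_i)\le C_\ep/M+o(1).
\]
Suppose the left side vanishes for a distribution $t$ whose second marginal is at least $\nu/2$. Every map $w$ with $t(w(c),c)>0$ for all $c$ then preserves $\phi$, and it is a bijection because $\kappa>0$. Two bijections cannot differ at exactly one point, so $w$ is unique and $t$ is supported on its graph. By compactness, (2) holds for large $M$.

Finally, let $u\notin R$ and $b\ne w(y(u))$. Given $\sF$ and $y(u)$, consider the criterion of Step (2) at $b$ minus its value at $w(y(u))$. It has mean at least $(\kappa-C\ep-o(1))\binom m{s-1}$ and variance at most $CB_1^2\binom m{s-1}$. By Chebyshev's inequality it is nonpositive with probability at most $C_\ep/M$. This proves (3).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}.}
Fix $v$, and condition throughout on $v\notin R$ and $y(v)=a$. We use Section \ref{score} with $F=F_v$ and write $J=J_v$. By \eqref{cr}, $J\ge1$ for large $M$.

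We first show that Step (3) learns the score. Let $q=\ep^{s-1}$, and let $\tilde F$ be the sum of the densities of $\bK_e$ over $e\in E_v$. Then $\EE X_l=q\tilde P_l$ with $\tilde P_l=\int_{D_l}\tilde F$. By Lemma \ref{mix}(3), $|\tilde F-F|\le C(|F'|+V_F)$. Here we use that all the $f_e'(x)$ have the same sign. Hence
\[
\sum_l\Big(\sqrt{\tilde P_l}-\sqrt{P_l}\Big)^2\le\int\frac{(\tilde F-F)^2}{F}\le CJ .
\]
Each $X_l$ is a sum of indicators depending on the independent variables $(\mathbf 1_{u\in R},y(u))_{u\ne v}$ and $(\si_e\bW_e)_e$. Each variable enters at most $r$ indicators. By Lemma \ref{fin}(2), outside an event of probability $4e^{-\kappa J}$,
\[
\Big(\sqrt{X_l/q}-\sqrt{\tilde P_l}\Big)^2\le16r(\kappa J+l)/q\qquad\text{for all }l\ge0 .
\]
Lemma \ref{hl}(2), applied to $X/q$, then gives $\|\psi_X-\psi_P\|^2\le C_\ep J/M$. With Lemma \ref{hl}(1), we get
\begin{equation}\label{good1}
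\|\psi_X-\psi_P\|+\|\psi_P-\psi_F\|\le C\ep\sqrt J .
\end{equation}

Next we show that little is lost by discarding the hyperedges that meet $R$. Define the deterministic nonnegative numbers
\[
\alpha_e=-\int\psi_Pf_e',\qquad\beta_e=\int\psi_P^2f_e\qquad(e\in E_v).
\]
By Lemma \ref{hl}(1), the bound $|\psi_P|\le2/(\eta^2\tau)$ and the bound $\int|f_e'|\le1/\tau$,
\begin{equation}\label{ab}
\Big|\sum_{E_v}\alpha_e-J\Big|+\Big|\sum_{E_v}\beta_e-J\Big|\le C\ep J,\qquad r(\alpha_e+\beta_e)\le C_\ep/M .
\end{equation}
The sum $\sum_e\alpha_e\mathbf 1_{e\cap R\ne\emptyset}$ has mean at most $C\ep J$. By Lemma \ref{fin}(1) with $\theta=\kappa/\ep$, it exceeds its mean by $2\ep J$ with probability at most $\exp(-2\kappa J+C_\ep J/M)\le e^{-\kappa J}$. Outside this event,
\begin{equation}\label{good2}
\sum_{e\in E_v'}\alpha_e\ge(1-C\ep)J .
\end{equation}

We now analyze Step (4). Condition on $\sF$ and on the entries used for $v$ in Step (3), and assume $\mathcal A$, \eqref{good1} and \eqref{good2}. After renaming the estimated labels we may take $w$ to be the identity. The pairs $(y(u),z(u))$ with $u\notin R\cup\{v\}$ and the noises $Z_e=\si_e\bW_e$ with $e\in E_v'$ are still independent. Fix $b\ne a$ and put
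\[
d_e=\phi(a,y(e\setminus v))-\phi(b,z(e\setminus v)),\qquad d_e'=\phi(a,y(e\setminus v))-\phi(a,z(e\setminus v)).
\]
The criterion at $b$ minus the criterion at $a$ is $T=\sum_{e\in E_v'}T_e$, where
\[
T_e=\int_{d_e'}^{d_e}\psi_X(Z_e+t)\,dt .
\]
Let $\EE_Z$ denote expectation over the $Z_e$. By parity, $\int\psi_Xf_e=\int\psi_X^2f_e'=0$. So Lemma \ref{mix}(3) for $f_e$, with Cauchy--Schwarz in $t$ for the second line, gives
\begin{align*}
\EE_ZT_e&\ge-\tfrac12(d_e^2-d_e'^2)\int\psi_Xf_e'-C\int|\psi_X|V_{f_e},\\
\EE_ZT_e^2&\le(d_e-d_e')^2\int\psi_X^2f_e+C\int\psi_X^2V_{f_e}.
\end{align*}
For large $M$ we have $|\psi_X|\le\ep$. Since $\sum_{E_v}V_{f_e}=V_F$, the remainder terms add up to at most
\[
C\|\psi_X\|\Big(\int V_F^2/F\Big)^{1/2}\le CJ/\tau\le\ep J.
\]
By \eqref{good1}, replacing $\psi_X$ by $\psi_P$ in all the main terms costs at most
\[
C\int|\psi_X-\psi_P||F'|+C\int|\psi_X^2-\psi_P^2|F\le C\ep J .
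\]
Since $|T_e|\le C\ep$, we have $e^{-T_e/2}\le1-T_e/2+(1+C\ep)T_e^2/8$. Therefore
\begin{equation}\label{mgf}
\EE_Ze^{-T/2}\le\exp\Big(C\ep J+\sum_{e\in E_v'}Y_e\Big),\qquad Y_e=\frac{(d_e-d_e')^2}8\beta_e-\frac{d_e^2-d_e'^2}4\alpha_e .
\end{equation}
With probability at least $1-s\ep$, the mappings $z$ and $y$ agree on $e\setminus v$. Hence
\[
\EE Y_e\le\kappa_{ab}(\beta_e/8-\alpha_e/4)+C\ep(\alpha_e+\beta_e).
\]
Also $|Y_e|\le C(\alpha_e+\beta_e)$, and each pair $(y(u),z(u))$ enters at most $r$ of the $Y_e$. Lemma \ref{fin}(1) with $\theta=1$, together with \eqref{ab} and \eqref{good2}, yields
\[
\Pr(T\le0)\le\EE e^{-T/2}\le e^{-\kappa_{ab}J/8+C\ep J}\le e^{-(1-\delta)\kappa J/8}
\]
for small $\ep$. Summing over $b$ and $v$, we find that $y_R=w\circ y$ on $[n]\setminus R$ outside an event of probability
\[
o(1)+(k+4)\sum_ve^{-(1-\delta)\kappa J_v/8}.
\]

To label all the vertices, draw disjoint sets $R_1,R_2$, each distributed as $R$, and run the procedure for both. With probability $1-o(1)$ every community has a vertex outside $R_1\cup R_2$. If both runs succeed, a unique permutation of $[k]$ then carries $y_{R_2}$ to $y_{R_1}$ on their common domain. We use it to extend $y_{R_1}$ to $R_1$, and call the result $\tilde y$. \hfill$\Box$

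\begin{remark}\label{known}
If $\Sigma$ is deterministic and known, use the loss $x^2/(2\si_e^2)$ for the entry $e$ in Step (4). Then \eqref{mgf} holds with $\alpha_e=\beta_e=\si_e^{-2}$ and no error term, and \eqref{ab} holds with $J=L_v$. So the bound of Theorem \ref{t1} holds for this estimator with $L_v$ in place of $J_v$.
\end{remark}

\section{Conditions under Which Exact Recovery Does Not Occur}\label{low}

In this section we prove Theorem \ref{t2}. As in \cite{ABH,Li}, we separate the hyperedges meeting a small set $H$ once from those meeting it more often. The argument will be used three times, so we allow the observation at $e$ to be either $\bK_e$ or the pair $(\bK_e,\si_e)$.

Fix $a\ne b$ and a set $H$ with $|H|=o(n)$. Call $y$ \emph{typical} if its label frequencies on $[n]\setminus H$ are within $n^{-1/3}$ of $\nu$. For $v\in H$ with $y(v)=a$, let $y^{(v)}$ be obtained by moving $v$ to $b$. For $e\in E_v$, let $\ell_e$ be the log-likelihood ratio of $y^{(v)}$ against $y$ for the observation at $e$. Let $\Lambda_v$ be the sum of the $\ell_e$ with $e\cap H=\{v\}$, and let $\Lambda_v'$ be the sum over the rest of $E_v$. Expectations below are conditional on $y$.

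\begin{lemma}\label{conv}
For every $\delta\in(0,1)$ there is $\zeta\in(0,1)$ with the following property. Let $\Delta_v\ge1/\zeta$ satisfy $\sum_{v\in H}e^{-(1+\delta)\Delta_v/8}\to\infty$. Suppose that, uniformly over typical $y$, $v\in H\cap y^{-1}(a)$ and $\theta\in[0,1]$,
\begin{equation}\label{hyp}
\Big|\log\EE e^{\theta\Lambda_v}+\frac{\theta(1-\theta)}2\Delta_v\Big|\le\zeta\Delta_v,\qquad\log\EE e^{-\Lambda_v'}=o(\Delta_v).
\end{equation}
Then every estimator based on these observations succeeds with probability $o(1)$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, with probability $1-o(1)$ the mapping $y$ is typical and the vertices of $H\cap y^{-1}(a)$ carry at least a fraction $\nu_a/2$ of the divergent sum. Fix such a $y$.

Let $\ep=\delta/32$ and $\theta=\frac12+2\ep$, and tilt the law of $\Lambda_v$ by $e^{\theta\Lambda_v}$. Apply Markov's inequality to $e^{\pm\ep\Lambda_v}$ and use \eqref{hyp}. Under the tilted law, each of the events $\Lambda_v<\ep\Delta_v$ and $\Lambda_v>3\ep\Delta_v$ has probability at most $\exp((2\zeta-\ep^2/2)\Delta_v)$. This is at most $\frac14$ for small $\zeta$. Thus, under the original law,
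\[
\Pr(\Lambda_v\ge\ep\Delta_v)\ge\tfrac12e^{-3\ep\Delta_v}\EE e^{\theta\Lambda_v}\ge e^{-(1+\delta)\Delta_v/8}.
\]
The $\Lambda_v$ are independent, so with probability $1-o(1)$ some $v$ has $\Lambda_v\ge\ep\Delta_v$. Choose the first such $v$. This choice is independent of the family $(\Lambda'_u)$. For each $u$ we have $\EE e^{\Lambda_u'}=1$, and therefore
\[
\Pr(|\Lambda_u'|\ge\ep\Delta_u/2)\le\frac{\EE\cosh\Lambda_u'-1}{\cosh(\ep\Delta_u/2)-1}\le\frac{e^{o(\Delta_u)}-1}{\cosh(\ep\Delta_u/2)-1}=o(1).
\]
So, with probability $1-o(1)$, the likelihood of $y^{(v)}$ exceeds that of $y$ by a factor of at least $e^{\ep/(2\zeta)}$. For small $\zeta$ this factor is larger than $1/\min_c\nu_c$.

The likelihood is constant on equivalence classes, and the prior probability of $\sC(y^{(v)})$ is at least $\min_c\nu_c$ times that of $\sC(y)$. Hence $\sC(y)$ is not a class of largest posterior probability. Choosing such a class is the optimal rule, and the lemma follows.
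\end{proof}

Suppose the observation at $e$ is $\bK_e$. Let $d_e=(\bA_{y^{(v)}}-\bA_y)_e$ and $u(x)=f_e(x-d_e)/f_e(x)-1$. Expanding $(1+u)^\theta$, and using $\int uf_e=0$ and the evenness of $f_e$, we get
\begin{equation}\label{exp}
\begin{aligned}
\EE e^{\theta\ell_e}&=1-\frac{\theta(1-\theta)}2\int u^2f_e+O\Big(\int\min(u^2,|u|^3)f_e\Big)\qquad(0\le\theta\le1),\\
\EE e^{-\ell_e}&=1+\int u^2f_e .
\end{aligned}
\end{equation}

\noindent\textbf{Proof of Theorem \ref{t2}.}
Choose $a,b$ with $\kappa_{ab}=\kappa$ and let $\Delta_v=\kappa NI(g_v)$. As in \eqref{cr}, $M/n^{s-1}\le I(g_v)\le1/M$, so $\Delta_v\ge M/C$. For typical $y$,
\[
\sum_{e:\ e\cap H=\{v\}}d_e^2=(\kappa+o(1))N.
\]
By \eqref{exp} and Lemma \ref{mix}(4), the left side of the first condition in \eqref{hyp} is at most $(CM^{-1/2}+o(1))\Delta_v$. The sum $\Lambda_v'$ has at most $|H|n^{s-2}=o(N)$ terms, and each satisfies $\log\EE e^{-\ell_e}\le CI(g_v)$. This gives the second condition. Lemma \ref{conv} applies when $M$ is large. \hfill$\Box$

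\medskip
\noindent\textbf{Proof of Corollary \ref{c1}.}
Let $\Gamma$ be the divergent sum, and let $H$ consist of the $\lceil n/\sqrt\Gamma\rceil$ vertices with the least $J_v$. These vertices contribute at least $\sqrt\Gamma$ to the sum. The resampled intensities satisfy the hypotheses of Theorem \ref{t2} with $g_v=F_v/N$, where $F_v$ is computed from the original $\Sigma$. \hfill$\Box$

\section{Community Detection with Hidden Reliable Hyperedges}\label{hid}

In this section we minimize $J_v$ over $\sS(p)$ and prove Theorem \ref{t3}. Let
\[
c_0=\int(\gamma')^2=\frac1{4\sqrt\pi},\qquad\iota(p)=3(c_0p^2)^{2/3}=\left(\frac{27p^4}{16\pi}\right)^{1/3}.
\]
In Theorem \ref{t3}, $p_*$ is the solution of $\iota(p_*)=p_0$.

\begin{lemma}\label{var}
Consider densities $f=\int\gamma_\si\,d\mu$, where $\mu$ has compact support in $(0,\infty)$, and let $p\to0$.
\begin{enumerate}
\item Uniformly over those with $\mu((0,1])\ge p$, we have $I(f)\ge(1-o(1))\iota(p)$.
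\item For each $\ep>0$ there is such a density $g$, independent of $p$, with $I(g)\le1+\ep$ and $1/g(0)\le2+2\ep$. If $g_S(x)=g(x/S)/S$ and $S=(c_0p^2)^{-1/3}$, then
\[
I\big(p\gamma+(1-p)g_S\big)\le(1+\ep+o(1))\iota(p).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For every bounded $\psi$, completing the square gives $I(f)\ge-2\int\psi f'-\int\psi^2f$. Take $\psi=\beta\sgn-\alpha\gamma'$ with $\alpha,\beta>0$. The integral $\int\gamma'\gamma_\si'=(2\pi)^{-1/2}(1+\si^2)^{-3/2}$ is positive, and it is at least $c_0$ for $\si\le1$. Since $f\le f(0)$ and $\int|\gamma'|\le1$,
\[
I(f)\ge2\alpha c_0p-\beta^2+f(0)\big(4\beta-2\alpha\beta-\alpha^2c_0\big).
\]
Choose $\alpha=2(p/c_0)^{1/3}$ and $\beta=\alpha^2c_0/(4-2\alpha)$. The last term vanishes, and what remains is $(3-o(1))(c_0p^2)^{2/3}$.

(2) The Laplace density $\frac12e^{-|x|}$ has Fisher information $1$. It is the scale mixture in which $\si^2$ is exponential with mean $2$ \cite{AM}. Convolve it with a narrow Gaussian. This bounds $\si$ away from $0$, does not increase $I$, and changes the value at $0$ arbitrarily little. Then condition $\si$ to lie below a large constant. As this constant grows, the value at $0$ and the Fisher information converge; for the latter, use the integrable majorant $\int(\gamma_\si')^2/\gamma_\si\,d\mu$. This gives $g$.

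Now $|g'(x)/g(x)|\le C_\ep|x|$ and $g(x)\ge g(0)e^{-C_\ep x^2}$. For $f=p\gamma+(1-p)g_S$, dominated convergence gives
\[
I(f)\le\int\frac{(f')^2}{(1-p)g_S}\le\frac{I(g)}{S^2}+\frac{C_\ep p}{S^2}+(1+o(1))\frac{c_0p^2S}{g(0)}.
\]
Substituting the value of $S$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t3}.}
For the positive results, take $M$ from Theorem \ref{t1} with $\delta/2$ in place of $\delta$. Add independent Gaussian noise of variance $Mn^{s-2}$ to every entry. For large $n$ the new intensities satisfy Assumption \ref{win}, and reliable hyperedges have intensity at most $(1+o(1))\si_0$. Apply Lemma \ref{var}(1) to a rescaling of $F_v/N$. Uniformly over $v$ and $\sS(p)$, we obtain
\[
\frac{\kappa L_v}8\ge(1-o(1))\frac p{p_0}\log n,\qquad\frac{\kappa J_v}8\ge(1-o(1))\frac{\iota(p)}{p_0}\log n .
\]
Since $(1-\delta/2)(1+\delta)>1$, Remark \ref{known} and Theorem \ref{t1} give exact recovery at $p=(1+\delta)p_0$ and $p=(1+\delta)p_*$, respectively.

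For the negative results, let $p^\circ$ be $p_0$ or $p_*$, let $p=(1-\delta)p^\circ$, and let $p'=(1-\delta/2)p^\circ$. We use i.i.d.\ intensities that are at most $B$ and equal $\si_0$ with probability $p'$. Since $p'N/\log n\to\infty$, the Chernoff bound shows that $\Sigma\in\sS(p)$ with probability $1-o(1)$. It therefore suffices to prove failure for this random $\Sigma$.

In case (1), let the other intensities equal $B$, and let the observation at $e$ be $(\bK_e,\si_e)$. For every real $\theta$,
\[
\EE e^{\theta\ell_e}=\EE\exp\big(-\theta(1-\theta)d_e^2/(2\si_e^2)\big).
\]
Since $\si_e\ge\si_0\to\infty$, condition \eqref{hyp} holds for a pair with $\kappa_{ab}=\kappa$ and
\[
\Delta_v=\kappa N\,\EE\si_e^{-2}=(8-4\delta+o(1))\log n.
\]
Apply Lemma \ref{conv} with $\delta/2$ and $|H|=\lfloor n/\log n\rfloor$.

In case (2), let the noise divided by $\si_0$ have the density of Lemma \ref{var}(2), with $p'$ in place of $p$. The other intensities have squares of order $\si_0^2p_*^{-4/3}$, that is, of order $N/\log n$. So they are at most $B$, and Assumption \ref{win} holds for each fixed $M$ and large $n$. For small $\ep$ and large $n$,
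\[
\kappa NI(f_e)/8\le(1+2\ep)(1-\delta/2)^{4/3}\log n\le(1-\delta/2)\log n .
\]
Apply Theorem \ref{t2} with $\delta/2$ and the same $H$. \hfill$\Box$

\begin{remark}
Up to a constant factor, no $\Sigma$ loses more than this example. If all the intensities are at least $\tau$, then Cauchy--Schwarz and Lemma \ref{mix}(1) give
\[
L_v^2=\Big(\int\omega F_v\Big)^2\le\int(x^2+\tau^2)G\int\frac{F_v}{x^2+\tau^2}\le\frac{CJ_vF_v(0)}\tau .
\]
Also $2F_v(0)=\int|F_v'|\le\sqrt{NJ_v}$. Hence $J_v\ge C^{-1}(\tau^2L_v^4/N)^{1/3}$.
\end{remark}

\section{Community Detection on Graphs with Reliable Edges of Constant Intensity}\label{gr}

When $\si_0$ is constant, a change of label shifts a reliable entry by an amount comparable to its noise. Fisher information then no longer gives the exponent. We use instead a loss whose derivative has the form of the test function in Lemma \ref{var}(1).

\medskip
\noindent\textbf{Proof of Theorem \ref{t4}.}
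By scaling we may assume $\si_0=1$, so that $\bar\kappa N\iota(p_*)=8\log n$. We shall use the identity
\begin{equation}\label{l2}
\int(\gamma(x-t)-\gamma(x))^2dx=4c_0(1-e^{-t^2/4}).
\end{equation}

Let $p=(1+\delta)p_*$. Keep Steps (1) and (2) of Section \ref{up}, but first compose $z_0$ with the element of $\sG$ that brings its label frequencies closest to $\nu$. For small $\ep$, the permutation $w$ of Lemma \ref{rough} then preserves $\nu$, and hence the numbers $\kappa_{ab}$ and $Q_{ab}$. We may again take $w$ to be the identity. For $a\ne b$ define
\[
\rho_{ab}(x)=\beta|x|-\alpha\gamma(x),\qquad\alpha=2\Big(\frac{p\kappa_{ab}}{c_0Q_{ab}}\Big)^{1/3},\qquad\beta=(1+\sqrt\ep)\frac{\alpha^2c_0Q_{ab}}{4\kappa_{ab}}.
\]
In Step (4), compare $a$ with $b$ using $\rho_{ab}$, and output the label that wins all its comparisons, if there is one.

Fix $v\notin R$, condition on $\sF$ and on $y(v)=a$, and assume $\mathcal A$. With $d_e,d_e'$ as in Section \ref{up}, the variables
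\[
T_e=\rho_{ab}(Z_e+d_e)-\rho_{ab}(Z_e+d_e')\qquad(e\in E_v')
\]
are independent and bounded by $C\alpha=o(1)$. Consider an edge of intensity $\si$, and let $h(t)=\EE\rho_{ab}(Z_e+t)-\EE\rho_{ab}(Z_e)$. Explicitly,
\[
h(t)=2\beta t^2\int_0^1(1-x)\gamma_\si(tx)\,dx+\alpha\,\frac{1-e^{-t^2/(2+2\si^2)}}{\sqrt{2\pi(1+\si^2)}}.
\]
Let $\bar h=\sum_c\nu_ch(\phi(a,c)-\phi(b,c))$. The function $h(t)$ increases with $|t|$, while $h(t)/t^2$ decreases. So $h(t)\le C\bar h$ for $|t|\le2\max|\phi|$. Each $z(u)$ is wrong with probability at most $\ep$. Using \eqref{l2}, $\gamma_\si\le\gamma_\si(0)$ and $\beta=o(\alpha)$, we get
\[
\EE T_e\ge(1-C\ep)\bar h,\qquad\EE T_e^2\le(1+C\ep)\big(\beta^2\kappa_{ab}+\alpha^2c_0Q_{ab}\gamma_\si(0)\big).
\]
We bound $\log\EE e^{-T_e/2}\le-\frac12\EE T_e+\frac{1+o(1)}8\EE T_e^2$ in three cases.
\begin{itemize}
\item If $\si\ge1/\ep$, then $\bar h\ge(1-C\ep)\beta\kappa_{ab}\gamma_\si(0)$. By the choice of $\beta$, the terms containing $\gamma_\si(0)$ have a negative sum. The bound is at most $(1+C\ep)\beta^2\kappa_{ab}/8$.
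\item If $1<\si<1/\ep$, then $\bar h\ge\alpha/C_\ep$ and $\EE T_e^2\le C\alpha^2$. The bound is negative for large $n$.
\item If $\si\le1$, then $\bar h\ge\alpha c_0Q_{ab}/2$, because the second term of $h$ decreases with $\si$. Again $\EE T_e^2\le C\alpha^2$, so the bound is at most $-(1-C\ep)\alpha c_0Q_{ab}/4$.
\end{itemize}
With probability $1-o(1)$, every $E_v'$ with $v\notin R$ contains at least $(1-2\ep)pN$ reliable edges. Summing over $e$ gives
\[
\log\Pr\Big(\sum_eT_e\le0\Big)\le-(1-C\sqrt\ep)\,(\kappa_{ab}Q_{ab}^2)^{1/3}N\iota(p)/8\le-(1+\delta)\log n
\]
for small $\ep$. A union bound and two runs, as in Section \ref{up}, give exact recovery.

For the converse, let $p=(1-\delta/2)p_*$ and choose $a,b$ attaining $\bar\kappa$. Take i.i.d.\ intensities with noise density $f=p\gamma+(1-p)g_S$, where $g$ is from Lemma \ref{var}(2) and now $S^3=\kappa_{ab}/(Q_{ab}c_0p^2)$. As in Section \ref{hid}, $\Sigma\in\sS((1-\delta)p_*)$ with probability $1-o(1)$. For fixed $t$, write $f(x-t)/f(x)-1=u=u_1+u_2$, where
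\[
u_1=(1-p)\frac{g_S(x-t)-g_S(x)}{f(x)},\qquad u_2=p\,\frac{\gamma(x-t)-\gamma(x)}{f(x)}.
\]
We have $pS\to0$ and $g_S(x)\ge S^{-1}g(0)e^{-C_\ep x^2/S^2}$. Hence $f/g_S\to1$ uniformly, and $\sup|u_2|+\int|u_2|=o(1)$. Since $|u_1f|=O(S^{-2})$, it follows that $\int u_1u_2f=o(S^{-2})$. We treat $u_1$ by Lemma \ref{mix}(4) for $g_S$, and $u_2$ by \eqref{l2} and dominated convergence. This gives
\begin{gather*}
\int u^2f=\frac{t^2I(g)}{S^2}+\frac{4c_0p^2S}{g(0)}(1-e^{-t^2/4})+o(S^{-2}),\\
\int\min(u^2,|u|^3)f=o(S^{-2}).
\end{gather*}
By \eqref{exp}, condition \eqref{hyp} holds with
\[
\Delta_v=N\Big(\frac{\kappa_{ab}I(g)}{S^2}+\frac{Q_{ab}c_0p^2S}{g(0)}\Big)\le(1+\ep)\bar\kappa N\iota(p).
\]
This is of order $\log n$, and it is at most $(8-4\delta)\log n$ for small $\ep$. Apply Lemma \ref{conv} with $\delta/2$ and $|H|=\lfloor n/\log n\rfloor$. \hfill$\Box$

\begin{example}
Take two communities on a graph, with $\phi=1$ within a community and $\phi=-1$ across, and let $\si_0=1$. If $\Sigma$ is known, then $O(\log n)$ reliable edges at each vertex suffice; this follows from Remark \ref{known} after adding noise of constant variance. If $\Sigma$ is unknown, Theorem \ref{t4} applies with $\kappa_{12}=4$ and $Q_{12}=4(1-e^{-1})$. The number of reliable edges needed at each vertex is then asymptotic to
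\[
\left(\frac{128\pi}{27}\right)^{1/4}\frac{n^{1/4}(\log n)^{3/4}}{\sqrt{1-e^{-1}}}\approx2.47\,n^{1/4}(\log n)^{3/4}.
\]
\end{example}

\appendix
\section{Sums of Weakly Dependent Random Variables}\label{app}

The following bounds are of a known type; compare \cite{GLSS}.

\begin{lemma}\label{fin}
Let $X=\sum_eY_e$ be a finite sum of functions of independent random variables, where each variable enters at most $r$ of the $Y_e$.
\begin{enumerate}
\item If $|\theta Y_e|\le1/r$ for all $e$, then $\log\EE e^{\theta X}\le\theta\EE X+r\theta^2\sum_e\EE Y_e^2$.
\item If the $Y_e$ are indicators and $t>0$, then $\Pr\big((\sqrt X-\sqrt{\EE X})^2>16rt\big)\le2e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Finner's inequality \cite{Fi} states that $\EE\prod_eh_e\le\prod_e(\EE h_e^r)^{1/r}$ for nonnegative functions $h_e$ with this dependence structure. Take $h_e=e^{\theta Y_e}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This proves (1).

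For (2), let $m=\EE X$, which we may assume positive. Apply (1) with $\theta=\pm\min(1/r,\sqrt{t/(rm)})$. Outside an event of probability $2e^{-t}$, we get $|X-m|\le2\sqrt{rtm}+2rt$. It remains to use $(\sqrt X-\sqrt m)^2\le\min(|X-m|,|X-m|^2/m)$.
\end{proof}

\end{document}
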